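# Coarsely Correct Minimum Cuts Locate Arbitrarily Faint Curved Boundaries: Theory for Images in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Minimum cut segmentation relies on a cut following a region boundary along which the arc capacities are low. This behavior is proved for images in $D\ge3$ dimensions, however slight the drop in capacity. The capacities are assumed to be local functions of independent, identically distributed noise, bounded above and away from zero. The boundary may be curved, provided that its slope varies little over a distance $R$. Suppose a minimum cut is correct at the nearby points of the region that lie deeper than $\delta R$. Then it is also correct at depth $t$, except on an event of probability at most $C\exp(-t^{D-1}/C)$. The constants depend on the drop in capacity but not on $R$. The same conclusion holds for multiway cuts, for local optima of the expansion algorithm, and for optimal normalized cuts with two large sides. Consider regions of size $n$, separated by disjoint continuously differentiable surfaces and seeded outside a band whose width is a small fixed fraction of $n$. The expected number of mislabeled voxels is then $O(n^{D-1})$, and with high probability no error is deeper than $O((\log n)^{1/(D-1)})$. Two-dimensional images are not covered.**

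***Index Terms*—Boundary localization, faint edges, first-passage percolation, image segmentation, minimum cut, multiway cut, subgraph condensation.**

## I. Introduction

SEGMENTATION by minimum cuts turns local evidence about edges into closed boundaries. Wu and Leahy [1] assigned small capacities to arcs that cross strong edges and large capacities to the others. They reported that the resulting cuts locate region boundaries accurately and ignore isolated strong edges. Their evidence was experimental. In this paper we ask when the claim is a theorem.

The difficult case is a faint boundary. Noise produces small capacities throughout the image, and a cut can collect them by wandering. A cut can also save area by straightening a curved boundary. If the true boundary lowers the capacities by only a small fraction of the noise level, it is not clear that the cut gains anything by staying on it. One might expect a critical contrast below which the boundary is lost.

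Several lines of work bear on this question.

1) Minimum cuts with random capacities were introduced by Kesten [2]. Their values obey laws of large numbers [2], [3], and their fluctuations have been bounded [4]. These results concern media that contain no boundary.
2) Scaling arguments in physics predict that an arbitrarily weak *planar* defect captures an interface in a three-dimensional random medium [5].
3) In two dimensions the analogous question is the columnar defect problem [6]. Basu, Sidoravicius, and Sly [7] solved it for a straight defect in two exactly solvable directed models.
4) Faint curved edges can be detected by filters designed for the purpose [8]. This says nothing about what a minimum cut does.

We show that in three or more dimensions there is no critical contrast, for curved boundaries of any orientation. The result takes the form of a dichotomy. Near a sufficiently smooth piece of boundary, a cut either makes an error comparable to the scale on which the boundary bends, or is accurate to a bounded number of voxels on average. The probability of an error at depth $t$ decays exponentially in $t^{D-1}$. Intermediate errors, which grow with the image but remain small relative to it, are therefore very unlikely beyond logarithmic depth.

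The theorem has three useful properties. It is local, so a cut may fail in one part of an image and still be covered in another. It holds for all admissible seeds at once, so the seeds may be chosen after looking at the data. Finally, it uses only the fact that the segmented region cannot be profitably enlarged. It therefore applies to seeded cuts [9], to multiway cuts and the output of the expansion algorithm [10], and to normalized cuts [11].

Two issues have to be resolved: 1) showing that a faint boundary lowers the optimal cost per unit area by an amount independent of its orientation, and 2) converting this saving into a bound on the position of the cut. For the first, we show that a cut in pure noise can be confined to a layer of thickness $W$ at an extra cost far smaller than $1/W$ per unit area, for a suitable $W$. A boundary inside the layer repays a fixed multiple of $1/W$. For the second, we show that accuracy at one scale forces the same relative accuracy at the next smaller scale.

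Several ideas are borrowed. The combination of coarse graining and concentration follows Alexander [12]. The correctors of Section III are random versions of those used for periodic media in [13]. Flatness at most scales is a theme of [14] and [15], and coding by half-spaces resembles wedgelets [16]. Averaging over the position of a defect appears in [7]. The density estimate and the iteration over scales are adapted from the theory of minimal surfaces [17].

The paper is arranged in five sections. Section II gives the model, the main theorem, and examples. Section III studies minimum cuts in a single window. Section IV proves the main theorem by passing from coarse to fine scales. Section V discusses what remains open.

## II. Formulation

### A. Review of Cuts and Concentration

Let $D=d+1\ge3$. The vertices of the adjacency graph are the points $u=(x,z)$ of $\mathbb Z^d\times\mathbb Z$, and arcs join nearest neighbors. A *column* is the set of vertices with a given $x$. For vectors, $|\cdot|$ is the maximum norm unless stated otherwise. Sets are identified with their indicator functions.

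For an arc $e=(u,u+e_i)$, put $\nabla_ef=f(u+e_i)-f(u)$. An arc *touches* a set if it has an endpoint in the set. Given capacities $c$ and a finite set $B$, define

$$F^c_B(f)=\sum_{e\text{ touches }B}c_e\,|\nabla_ef|.$$

When $f$ is a set, this is the value of its cut near $B$. When $0\le f\le1$,

$$F^c_B(f)=\int_0^1F^c_B(\{f>s\})\,ds. \tag{1}$$

Thus a function with prescribed values 0 and 1 off $B$ never costs less than the best cut with those values.

We use two isoperimetric facts [18]. At least $|A|^{d/D}$ arcs leave any finite set $A$. If a set and its complement each fill a fixed fraction of a lattice cube of side $r$, then at least a fixed multiple of $r^d$ arcs of the cube join them.

We also use the following inequality [19, Corollary 3]. Let $Y$ be a function of finitely many independent variables, and let $Y^{(j)}$ be its value after the $j$th variable is resampled. If $\sum_j(Y-Y^{(j)})_+^2\le\nu$ always holds, then

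$$P(Y>EY+s)\le e^{-s^2/(4\nu)}. \tag{2}$$

### B. The Image Model

Let $\xi=(\xi_u)$ be independent and identically distributed. There are two capacity fields. The *observed* field $c$ is the one being cut. The *background* field $b$ is the one that would be observed if there were no boundary.

We assume that $b_e$ and $c_e$ lie in $[a,1]$, where $a>0$, and that each is a function of the variables $\xi_u$ within distance $r_0$ of $e$. For $b$, this function depends only on the direction of $e$. Thus $b$ is stationary. Throughout, $C$ denotes a positive constant depending only on $D$, $a$, and $r_0$.

After permuting and reflecting the axes, any hyperplane is the zero set of a *height function*

$$y(x,z)=z-p\cdot x-t_0,\qquad |p|\le1.$$

The height changes by at most 1 along an arc. Let $Z(r)$ be the set of vertices with $|x|\le r$ and $|y|\le r$. A piece of boundary at scale $R$ is described by three conditions.

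**(B1)** There is a function $\varphi$ on $\mathbb R^d$ with $\varphi(0)=0$ and $|\varphi(x)-\varphi(x')|\le\theta|x-x'|$. There is a set $O$ of vertices with $\{y<\varphi\}\subset O\subset\{y\le\varphi\}$. Inside $Z(R)$, the true region is the complement of $O$.

**(B2)** We have $c_e=b_e$ for every arc in $Z(R)$ that lies above the surface $y=\varphi$ at distance more than $r_0$ from it.

**(B3)** On an extension of the probability space there is a field $c^*$, with the same law as $c$, such that for all arcs in $Z(R)$,

$$E[c^*_e\mid\xi]\le b_e-\varepsilon\,|\nabla_eO|.$$

Condition (B3) says that crossing the boundary lowers a capacity by at least $\varepsilon$ on average. One may often take $c^*=c$. The more general form follows the couplings of van den Berg and Kesten [20] and is needed in Section II-D.

### C. The Localization Theorem and Its Consequences

*Definition:* A set $S$ is *stable* if

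$$F^c_X(S\cup X)\ge F^c_X(S)-|X|/R \tag{3}$$

for every $X\subset Z(R)\cap\{y>\varphi-w\}$. It is *coarsely correct* if it contains $Z(R)\cap\{y>\delta R\}$.

*Theorem 1:* Let $D\ge3$ and $0<\varepsilon<1$. There are positive constants $\theta$, $\delta$, $w$, and $C_1$, depending only on $D$, $a$, $r_0$, and $\varepsilon$, with $\theta\le\delta/2$ and the following property. Assume (B1)–(B3), and let $u$ be a vertex with $x=0$ and height $t\in(0,R]$. Then, outside an event of probability at most

$$C_1\exp(-t^{D-1}/C_1),$$

every stable and coarsely correct set contains $u$.

The proof is given in Section IV. The usual segmentation criteria all produce stable sets.

*Seeded and multiway cuts.* Let each vertex receive a label, with prescribed labels on the seeds. The cost is the total capacity of the arcs whose endpoints have different labels. An *expansion* gives one label to all vertices of a finite set $X$ that contains no seed of another label. Call a labeling *locally optimal* if no expansion lowers its cost. Minimum cuts, minimum multiway cuts, and the output of the expansion algorithm [10] are locally optimal.

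Let $S$ be the set carrying one label. Before an expansion of this label, the arcs touching $X$ cost at least $F^c_X(S)$. Afterwards they cost exactly $F^c_X(S\cup X)$. Hence $S$ is stable, provided that no seed of another label lies in $Z(R)\cap\{y>\varphi-w\}$.

*Normalized cuts.* In a box of side $n$, let $S$ minimize $\mathrm{cut}(S)/(\mathrm{vol}(S)\,\mathrm{vol}(S^c))$, where $\mathrm{vol}$ is the sum of the weighted degrees. Comparison with half of the box gives $\mathrm{cut}(S)\le Cn^d$. If $|S^c|\ge n^D/M$, optimality gives

$$\mathrm{cut}(S\cup X)\ge\mathrm{cut}(S)\Big(1-\frac{\mathrm{vol}(X)}{\mathrm{vol}(S^c)}\Big)\ge\mathrm{cut}(S)-\frac{CM|X|}{n}.$$

So $S$ is stable whenever $R\le n/(CM)$ and $Z(R)$ lies in the interior of the box.

Theorem 1 yields a statement about whole images. Let $\Sigma\subset\mathbb R^D$ be a finite union of disjoint compact $C^1$ hypersurfaces without boundary. Assign a true label to each component of its complement, with different labels on the two sides of each surface. Magnify this picture by a factor $n$. Vertices lying on $n\Sigma$ may take either adjacent label.

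*Corollary 1:* Let $D\ge3$. Suppose that $c_e=b_e$ on arcs farther than $r_0$ from $n\Sigma$. Suppose also that a copy $c^*$ of $c$ satisfies $E[c^*_e\mid\xi]\le b_e$ on all arcs, and $E[c^*_e\mid\xi]\le b_e-\varepsilon$ on arcs joining different true labels.

There is $\delta_0>0$, independent of $n$, for which the following holds when $n$ is large. Call a choice of seeds *admissible* if all seeds have their true labels, every vertex farther than $\delta_0n$ from $n\Sigma$ is a seed, and no vertex within distance $w$ of $n\Sigma$ is a seed. Call a vertex *bad* if some locally optimal labeling, for some admissible seeds, mislabels it. Then:

1) A vertex at distance $t$ from $n\Sigma$ is bad with probability at most $C_1\exp(-t^{D-1}/C_1)$.
2) The expected number of bad vertices is $O(n^{D-1})$.
3) With probability at least $1-1/n$, all bad vertices lie within distance $O((\log n)^{1/(D-1)})$ of $n\Sigma$.

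*Proof:* By compactness there is $\rho>0$ with the following property. Within a large constant multiple of $\rho$ from any of its points, $\Sigma$ is a single graph over a coordinate hyperplane, and this graph differs from an affine function of slope $|p|\le1$ by a $\theta$-Lipschitz function.

Take $\delta_0$ to be a small multiple of $\delta\rho$. Let $u$ be at distance $t\in(0,\delta_0n]$ from $n\Sigma$. Use the graph near the closest point of $n\Sigma$, with $u$ above it and in the column $x=0$. Conditions (B1)–(B3) hold with $R=\rho n$, and the height of $u$ lies between $t$ and $R$.

Since $\theta\le\delta/2$, the vertices of $Z(R)$ with $y>\delta R$ are at distance at least $\delta R/C>\delta_0n$ from $n\Sigma$. They are therefore seeds with the true label of $u$. The set carrying that label is thus stable and coarsely correct, and Theorem 1 gives 1).

There are $O((t+1)n^d)$ vertices within distance $t\le\delta_0n$ of $n\Sigma$. Summation gives 2), and a union bound gives 3). □

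In the language of [1], one condenses everything outside a band whose width is proportional to the size of the object. A minimum cut of the condensed graph then recovers the boundary with a mean displacement that does not grow with $n$.

### D. Two Examples

*Occasional attenuation.* Let the $b_e$ be independent and identically distributed in $[2a,1]$. Independently multiply each arc that crosses the boundary by $1-\alpha$ with probability $\pi$, where $0<\alpha\le1/2$ and $\pi>0$. The random choices can be stored in $\xi$. To obtain (B3), let $c^*$ use a fresh copy of these choices, and take $\varepsilon=2a\alpha\pi$. Both $\alpha$ and $\pi$ may be arbitrarily small.

*Capacities computed from intensities.* Let $D=3$ and $I=\mu1_\Omega+\xi$, where $\mu\ne0$ and the noise is symmetric with $|\xi_u|\le s$. We use the three-dimensional analogue of the edge mask in [1]. For $e=(u,u')$ with $u'=u+e_i$, let

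$$12\,\Lambda_eI=7(I_u-I_{u'})+\sum_f(I_{u+f}-I_{u'+f})+(I_{u-e_i}-I_{u'+e_i}),$$

where $f$ ranges over the four unit vectors perpendicular to $e$. Put $\psi(t)=e^{-t^2}$, and set $c_e=\psi(\Lambda_eI/\sigma)$ and $b_e=\psi(\Lambda_e\xi/\sigma)$. Assume $\sigma\ge2(2s+|\mu|)$.

Define $c^*$ by multiplying $\mu$ by one independent random sign. It has the law of $c$, because $\psi$ is even and the noise is symmetric. All arguments of $\psi$ lie in $[-1/2,1/2]$, where $\psi''\le-e^{-1/4}$. On an arc crossing the boundary, $|\Lambda_e1_\Omega|\ge(7-5)/12$. Averaging over the sign therefore gives (B3) with

$$\varepsilon=\frac{\mu^2}{100\,\sigma^2}.$$

The contrast $\mu$ may be arbitrarily small compared with the noise.

## III. Minimum Cuts in a Window

Fix a height function $y$ and let $H=\{y\le0\}$. A *cell* $q$ is a lattice cube of side $L\ge8$ in $\mathbb Z^d$. Its *window* is

$$B=\{(x,z):x\in q,\ |y|\le L\}.$$

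A set is *admissible* if it agrees with $H$ off $B$. Let $m$ be the minimum of $F^b_B$ over admissible sets. This is the minimum cut of the graph in which the two sides outside the window have been condensed.

Let $\mathcal S$ be the family of admissible sets that are optimal for some capacities in $[a,1]$. Comparison with $H$ shows that each member of $\mathcal S$ has at most $CL^d$ cut arcs touching $B$.

### A. Two Basic Estimates

Write $K(u,r)$ for the lattice cube of radius $r$ about $u$.

*Lemma 1:* Let $u\in U$ and $2r+1\le aR/2$, where $R=\infty$ is allowed. Suppose that, for some capacities in $[a,1]$, removing any $X\subset K(u,r)$ from $U$ lowers the cut value by at most $|X|/R$. Then $|U\cap K(u,r)|\ge r^D/C$.

*Proof:* Put $A=U\cap K(u,s)$ and $V(s)=|A|$, for integer $s\le r$. Let $n_1$ arcs lead from $A$ to the complement of $U$, and let $n_2$ lead to the rest of $U$. Then $n_2\le V(s+1)-V(s)$.

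Removing $A$ shows that $an_1\le n_2+V(s)/R$. Isoperimetry gives $n_1+n_2\ge V(s)^{d/D}$, and $V(s)\le(2s+1)V(s)^{d/D}$. Consequently,

$$V(s+1)-V(s)\ge\frac a4\,V(s)^{d/D}.$$

Since $V(0)=1$, the quantity $V(s)^{1/D}$ grows by at least $1/C$ at each step. □

*Lemma 2:* Let $X$ be the minimum of $F^b_B$, or of $F^c_B$, over a fixed finite family of sets, each having at most $CL^d$ cut arcs touching $B$. Then

$$P(X<EX-s)\le\exp(-s^2/(CL^d)),\qquad E(X-EX)_+\le CL^{d/2}.$$

*Proof:* Take a minimizer, and let $n_j$ count its cut arcs that touch $B$ and lie within distance $r_0$ of the vertex $j$. Resampling $\xi_j$ raises $X$ by at most $n_j$. We have $n_j\le C$ and $\sum_jn_j\le CL^d$. Apply (2) to $-X$. The second bound follows by integration, since $E(X-EX)_+=E(EX-X)_+$. □

### B. Correctors

*Definition:* A *corrector* is a field $v(u)=v_0(T_u\xi)$, where $v_0$ is bounded and measurable and $(T_u\xi)_j=\xi_{u+j}$. Its *width* is $E|v(0)|$. Its *energy* is

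$$\mathcal E(v)=\sum_{i=1}^DE\big[b_e\,|\nabla_e(v-y)|\big]_{e=(0,e_i)}.$$

Let $\tau_W$ be the infimum of the energy over correctors of width at most $W$, and let $\tau=\inf_W\tau_W$. These numbers depend on $p$ but not on $t_0$. Taking $v=0$ shows that $\tau\le D$.

The level sets of $v-y$ are cuts whose distance from a plane is measured by the width. The next two lemmas convert cuts into correctors and back.

*Lemma 3:* Let $S(\xi)$ be a random admissible set and $A$ a fixed admissible set. There is a corrector of width at most $L^{-d}E|S\triangle A|$ and energy at most $L^{-d}EF^b_B(S)+C/L$.

*Proof:* Superpose all translates of the window by setting

$$v(u)=L^{-d}\sum_{j\in\mathbb Z^D}\big(S(T_j\xi)-A\big)(u-j).$$

Only terms with $u-j\in B$ contribute. So $v$ is a corrector, and it has the stated width.

Fix a direction $i$, and sum over the arcs $f$ in that direction which touch $B$. Since $A-H$ vanishes off $B$,

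$$\sum_f\nabla_fA=\sum_f\nabla_fH=-L^d\,\nabla_{(0,e_i)}y+O(L^{d-1}).$$

To verify the last equality for $i=D$, note that each column of $q$ contributes $-1$. For $i\le d$, the arcs between columns $x$ and $x+e_i$ contribute $\lfloor p\cdot x+p_i+t_0\rfloor-\lfloor p\cdot x+t_0\rfloor$. These terms telescope along each row of $q$.

It follows that, for $e=(0,e_i)$,

$$|\nabla_e(v-y)|\le L^{-d}\sum_{j:\ e-j\text{ touches }B}|\nabla_{e-j}S(T_j\xi)|+C/L.$$

Multiply by $b_e(\xi)=b_{e-j}(T_j\xi)$, take expectations, and sum over $i$. □

*Lemma 4:* Let $v$ be a corrector of width at most $W$, where $W\ge1$. Let $O$ be a set that contains $\{y<-1\}$ and misses $\{y>1\}$ in all columns within distance 1 of $q$. There is a function $f$ with values in $[0,1]$, determined by $\xi$ and equal to $O$ off $B$, such that

$$EF^b_B(f)\le L^d\,\mathcal E(v)+CWL^{d-1}. \tag{4}$$

Moreover, each column of $q$ contains an arc $e$, touching $B$ and cut by $O$, with

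$$E|\nabla_ef|\ge\frac1{22W}. \tag{5}$$

*Proof:* Let $N=\lceil10W\rceil$, and let $\chi(s)$ be $1/2+s/N$ truncated to $[0,1]$. Put $g=\chi(v-y)$. Let $f=g$ in $B$ and $f=O$ elsewhere.

Because $N$ is an integer,

$$\sum_{k\in\mathbb Z}|\chi(s+k+\Gamma)-\chi(s+k)|=|\Gamma|$$

for all real $s$ and $\Gamma$. By stationarity, the arcs starting in any one column therefore have total expected cost $\mathcal E(v)$ for the function $g$. The arcs inside $B$ thus contribute at most $L^d\mathcal E(v)$ to (4).

An arc leaving $B$ from a vertex $u$ has expected cost at most

$$P\big(|v(0)|\ge|y(u)|-N/2\big)+1_{\{|y(u)|\le2\}}.$$

These bounds sum to at most $CW$ along each of the $O(L^{d-1})$ outer columns. The remaining $O(L^d)$ such arcs have $|y(u)|>L-1$, and Markov's inequality bounds each by $CW/L$. This proves (4).

Each column contains an arc cut by $O$ whose lower endpoint has a height $s\in[-2,1]$. The values of $v$ at its two endpoints have the same law. Hence

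$$E|\nabla_ef|\ge E\big[\chi(v(0)-s)-\chi(v(0)-s-1)\big]\ge\frac1N\,P\big(|v(0)|\le N/2-2\big).$$

The probability is at least $1/2$, and $N\le11W$. This proves (5). □

Apply Lemma 3 to an optimal set, and apply Lemma 4 with $O=H$ together with (1). For every $W\ge1$ this gives

$$\tau-C/L\le L^{-d}Em\le\tau_W+CW/L. \tag{6}$$

In particular, $L^{-d}Em\to\tau$. Thus $\tau$ is the optimal cost per unit base area in pure noise.

### C. The Cost of Confinement

*Theorem 2:* Let $D\ge3$ and $\eta>0$. There is $W_1$, depending only on $\eta$, $D$, $a$, and $r_0$, with the following property. For every slope $|p|\le1$ there are $W\in[1,W_1]$ and a corrector of width at most $W$ whose energy is at most $\tau+\eta/W$.

We first establish a counting lemma. It says that every minimum cut has an unusually short description at some scale.

*Lemma 5:* Let $0<\beta<1/4$ and $\kappa=C\beta^d\log(1/\beta)$. There is a finite set $\mathcal W\subset[1,\infty)$, independent of $p$ and $L$, such that for large $L$ the family $\mathcal S$ can be covered by classes with the following properties.

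- Each class is a subfamily of $\mathcal S$ and has a parameter $W\in\mathcal W$.
- Any two of its members differ in at most $WL^d$ vertices.
- At most $\exp(\kappa(L/W)^d)$ classes have parameter $W$.

*Proof:* Let $S\in\mathcal S$ and $A=S\cap B$. Identify each vertex with a unit cube, so that $A$ is a subset of $\mathbb R^D$ of perimeter at most $CL^d$.

*Step 1) Counting mixed cubes.* Call a dyadic cube of side $r\le L$ *mixed* if it contains vertices both in and out of $A$. There are at most $C(L/r)^d$ mixed cubes whose fivefold enlargement is not contained in $B$.

Any other mixed cube contains an arc cut by $S$. Apply Lemma 1 to $S$ and to its complement at the two ends of this arc. Each set fills a fixed fraction of the enlargement, which therefore contains at least $r^d/C$ cut arcs. The enlargements have bounded overlap. So there are at most $C(L/r)^d$ mixed cubes in all.

Start from the boundedly many largest dyadic cubes of side at most $L$ that meet $B$. Record whether each is inside $A$, outside $A$, or mixed. Subdivide the mixed ones and repeat, down to side $r$. This record is a word of length at most $C(L/r)^d$ in three letters. It determines $A$ outside the mixed cubes of side $r$.

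*Step 2) Choosing a scale.* Let $K$ be a power of two in $[\beta^{-2},2\beta^{-2})$, and put $r_j=K^j$. Let $f_0=1_A$, and let $f_j(X)$ be the average of $f_{j-1}$ over $X+[0,2r_j]^D$. In Steps 2 and 3 the norm is Euclidean.

The numbers $M_j=\int|\nabla f_j|$, for $j\ge1$, are nonincreasing and at most $CL^d$. Hence some $j$ between 2 and $\lceil\beta^{-4}\rceil+1$ satisfies $M_{j-1}-M_j\le C\beta^4L^d$. Put $r=r_j$ and $g=f_{j-1}$. The $i$th averaging changes the function by at most $Cr_iL^d$ in $L^1$, so

$$\|g-1_A\|_1\le C\beta^2rL^d. \tag{7}$$

For a cube $Q$, define

$$e(Q)=\int_Q|\nabla g|-\Big|\int_Q\nabla g\Big|=\min_{|\nu|=1}\int_Q\big(|\nabla g|-\nu\cdot\nabla g\big).$$

This quantity increases with $Q$, and

$$M_{j-1}-M_j=(2r)^{-D}\int e\big(X+[0,2r]^D\big)\,dX.$$

For almost every $X$, the cube in this integral contains exactly one dyadic cube of side $r$. Each dyadic cube arises for a set of $X$ of volume $r^D$. Therefore $\sum_Qe(Q)\le C\beta^4L^d$, where the sum is over dyadic cubes of side $r$.

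Let $\nu_Q$ attain the minimum above, and put $h=\big|\nabla g-|\nabla g|\nu_Q\big|$ on $Q$. Since $h^2=2|\nabla g|(|\nabla g|-\nu_Q\cdot\nabla g)$, the Cauchy–Schwarz inequality gives

$$\sum_Q\int_Qh\le C\beta^2L^d. \tag{8}$$

*Step 3) Approximating by half-spaces.* Suppose $X,X'\in Q$ and $(X'-X)\cdot\nu_Q\ge0$. Then $g(X)-g(X')$ is at most $Cr$ times the average of $h$ on the segment joining them. Integrate over such pairs, changing variables in the endpoint nearer to the point of the segment. This gives

$$\iint\big(g(X)-g(X')\big)_+\le Cr^{D+1}\int_Qh.$$

Choose a half-space $P=\{X\cdot\nu_Q>s\}$ with $|P\cap Q|=|A\cap Q|$. Inside $Q$, the sets $A\setminus P$ and $P\setminus A$ have the same volume $\omega_Q$. Restrict the double integral to $X\in A\setminus P$ and $X'\in P\setminus A$. We obtain

$$\omega_Q^2\le Cr^{D+1}\int_Qh+2r^D\int_Q|g-1_A|.$$

Sum over the mixed cubes, using (7), (8), and the Cauchy–Schwarz inequality:

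$$\sum_Q\omega_Q\le\big(C(L/r)^d\,\beta^2r^{D+1}L^d\big)^{1/2}\le C\beta rL^d.$$

*Step 4) Forming the classes.* In a cube of side $r$, every half-space agrees, up to volume $\beta r^D$, with one from a fixed list of $\beta^{-C}$ half-spaces. Put two sets in the same class if they have the same $j$, the same word, and the same listed half-space in each mixed cube.

Two such sets differ in at most $WL^d$ vertices, where $W=C\beta r\ge1$. The number of classes with this $j$ is at most $\exp(C(L/r)^d\log(1/\beta))$, which is the required bound. □

*Proof of Theorem 2:* For each class, let $X$ be the minimum of $F^b_B$ over that class. Apply Lemma 3 to the minimizer, with $A$ any fixed member. For a class with parameter $W$, this gives

$$EX\ge L^d\tau_W-CL^{d-1}.$$

Now use Lemma 2 with $s=C\sqrt\kappa\,W^{-d/2}L^d$, choosing the constant so that each class fails with probability at most $\exp(-2\kappa(L/W)^d)$. A union bound shows that no class fails, with probability tending to one as $L\to\infty$.

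The value $m$ equals $X$ for some class. Since $m\ge0$ and $L^{-d}Em\to\tau$, we conclude that

$$\tau\ge\min_{W\in\mathcal W}\big(\tau_W-C\sqrt\kappa\,W^{-d/2}\big).$$

Because $d\ge2$, we have $W^{-d/2}\le1/W$. Choose $\beta$ so that $C\sqrt\kappa\le\eta/2$, take a corrector with energy within $\eta/(2W)$ of $\tau_W$, and put $W_1=\max\mathcal W$. □

By Theorem 2 and (6), the convergence $L^{-d}Em\to\tau$ is uniform in the height function and the cell. The theorem also shows that a faint boundary is strictly cheaper than the background.

*Theorem 3:* Let $D\ge3$ and $0<\varepsilon<1$. There are $\gamma\in(0,1)$ and $L_0$, depending only on $D$, $a$, $r_0$, and $\varepsilon$, with the following property. Let $L\ge L_0$, let $O$ be as in Lemma 4, and let (B3) hold on the arcs touching $B$. Let $m'$ be the minimum of $F^c_B$ over sets that agree with $O$ off $B$. Then

$$Em'\le(\tau-\gamma)L^d.$$

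*Proof:* Take the corrector of Theorem 2 with $\eta=\varepsilon/88$, and the function $f$ of Lemma 4. The expectation of $m'$ is unchanged if $c$ is replaced by $c^*$. Since $f$ is determined by $\xi$, we obtain from (1), (B3), (4), and (5) that

$$Em'\le EF^{c^*}_B(f)\le L^d\Big(\tau+\frac{\varepsilon}{88W}+\frac{CW}L-\frac\varepsilon{22W}\Big).$$

Take $L_0=CW_1^2/\varepsilon$ and $\gamma=\varepsilon/(44W_1)$. □

## IV. Hierarchical Localization

Theorem 3 concerns the cost of a cut in one window. We now use it to control the position of every stable set near a curved boundary. Say that $S$ has property $\mathcal P(r)$ if it contains $Z(r)\cap\{y>\delta r\}$. Coarse correctness is $\mathcal P(R)$.

### A. Passing to a Finer Scale

*Lemma 6:* There are constants $\theta$, $\delta$, $w$, $r_1$, and $C_2$, depending only on $D$, $a$, $r_0$, and $\varepsilon$, for which the following holds under (B1)–(B3). For $r_1\le r\le R/4$, there is an event $G(r)$ of probability at least $1-C_2\exp(-r^d/C_2)$. On this event, every stable set with property $\mathcal P(4r)$ has property $\mathcal P(r)$.

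The proof considers a part of the complement of $S$ that protrudes into the true region. Its upper surface lies in pure noise and costs about $\tau$ per unit base area. Removing it exposes a surface that can be chosen to cost about $\tau-\gamma$. So the protrusion can survive only if it is supported from the side, and this forces it to shrink rapidly toward the center.

*Proof:* Take $\gamma$ from Theorem 3. The remaining constants are chosen in the order $\delta$, $\eta$, $L$, $\zeta$, $\theta$, $r_1$. The numbers $L$ and $r_1$ are large and the others are small. We require

$$\delta\le\min(a,1/8),\quad\zeta<\eta\le\delta/2,\quad L\ge\max(L_0,1/\eta,2r_0+3),$$

$$\theta\le\min\big(\zeta/16,\,1/(L+1)\big),\quad w=L+2.$$

Further requirements appear below. The constants $C$ depend on none of these choices. Note that $|\varphi|\le\zeta r/4$ for $|x|\le4r$.

Let $U$ be the complement of $S$. For any $X\subset Z(R)\cap\{y>\varphi-w\}$, applying (3) to $U\cap X$ gives

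$$c(U\cap X,\,S)\le c(U\cap X,\,U\setminus X)+|U\cap X|/R. \tag{9}$$

Here $c(\cdot,\cdot)$ is the total capacity of the arcs between two sets.

*Step 1) The event $G(r)$.* Choose a lattice cube $\Lambda\subset\mathbb Z^d$, tiled by cells of side $L$, with

$$\{|x|\le2r+2\}\subset\Lambda\subset\{|x|\le3r\}.$$

For each integer $h\in[\zeta r,\eta r]$, use the height function $y-h$ to define the windows $B(q,h)$ and $B(\Lambda,h)$. Let $m(q,h)$ and $m(\Lambda,h)$ be their minimum cut values for the background field.

For each cell, fix $x_q\in q$ and use the height function $y-\varphi(x_q)$ to define a window $B'(q)$. Since $\theta(L+1)\le1$, Theorem 3 applies to this window and the set $O$. Denote the corresponding value by $m'(q)$.

Let $G(r)$ be the event that, for every $h$,

$$m(\Lambda,h)\ge\tau|\Lambda|-\eta r^d, \tag{10}$$

$$\sum_q\big(m(q,h)-\tau L^d\big)_+\le\eta r^d, \tag{11}$$

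$$\sum_q\big(m'(q)-(\tau-\gamma)L^d\big)_+\le\eta r^d. \tag{12}$$

By (6) and Lemma 2, inequality (10) fails with probability exponentially small in $r^d$.

Each summand in (11) and (12) has expectation $o(L^d)$, uniformly. This follows from Lemma 2, the uniform convergence noted after Theorem 2, and Theorem 3. Choose $L$ so that each sum has expectation at most $\eta r^d/2$. The summands are bounded by $CL^d$. The cells split into $2^d$ families, within each of which the summands are independent. Hoeffding's inequality [21] and a union bound over $h$ give the stated probability.

From now on, assume that $G(r)$ occurs and that $S$ is stable and has property $\mathcal P(4r)$.

*Step 2) Choosing a level.* Let $B^+(q,h)$ consist of $B(q,h)$ and its neighboring vertices. Call $q$ *full* if $B^+(q,h)\subset U$, *empty* if $B^+(q,h)$ misses $U$, and *mixed* otherwise. Let $n(h)$ be the number of mixed cells.

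Apply (9) to the box $\{|x|\le4r,\ \zeta r/2<y\le r\}$. It shows that the box contains at most $Cr^d$ cut arcs. For each mixed cell, $B^+(q,h)$ contains one of these arcs. Each arc lies in at most $CL$ such sets as $q$ and $h$ vary. Hence $\sum_hn(h)\le CLr^d$.

For large $r$, we have $\sum_h1/h\ge\frac12\log(\eta/\zeta)$. If $\zeta$ is small enough, some $h$ therefore satisfies

$$h\,n(h)\,L^d\le\eta r^d. \tag{13}$$

Fix this $h$. For an integer $s\in[3r/2,2r]$, define

$$\mathcal K=\{|x|\le s,\ h<y\le r\},\qquad T=U\cap\mathcal K,\qquad V(s)=|T|.$$

By $\mathcal P(4r)$, all vertices of $T$ have $y\le4\delta r$. Let $\omega=V(s)-V(s-1)$, which counts the vertices of $T$ with $|x|=s$. Let $I$ be the total capacity of the arcs cut by $U$ with both endpoints in $\mathcal K$. By (B2), the fields $b$ and $c$ agree on these arcs.

Divide the cells into three families.

- $\mathcal F$ consists of the full cells contained in $\{|x|\le s\}$.
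- $\mathcal N$ consists of the cells that are empty or disjoint from $\{|x|\le s+1\}$.
- The remaining cells are *exceptional*.

There are at most $n(h)+C(r/L)^{d-1}$ exceptional cells. By (13), for large $r$ they contain at most $C\eta r^d$ columns.

We shall modify a reference set simultaneously in several disjoint windows. An arc touching one modified window is paid for by the cut value of that window. An arc touching two is paid for by the two cut values, plus its capacity if the reference set cuts it. This follows from the triangle inequality. For the reference sets used below, these extra terms amount to $CL^{d-1}$ per cell. Their total is at most $Cr^d/L\le C\eta r^d$.

*Step 3) A lower bound on $I$.* Start from $\{y\le h\}$, and insert the optimal set for $m(q,h)$ in the window of every $q\in\mathcal N$. Call the result $A$. The set $A\cup T$ is admissible for $B(\Lambda,h)$. We bound its cut value. Let $(u,u')$ be a cut arc touching this window, with $u\in A\cup T$.

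Suppose $u\in T$. The set $T$ misses $B^+(q,h)$ for every $q\in\mathcal N$, so $u'$ lies in no modified window. Hence $y(u')>h$. Either the arc is counted in $I$, or $|x(u)|=s$. There are at most $C\omega$ arcs of the second kind.

Suppose $u\in A$. The arcs that touch a modified window cost at most $\sum_{\mathcal N}m(q,h)+C\eta r^d$. For any other arc, $h<y(u')\le h+1$. The vertex $u'$ is then not over a cell of $\mathcal N$. It is not over a cell of $\mathcal F$ either, since it would belong to $T$. So it lies over an exceptional cell or just outside $\Lambda$. There are at most $C\eta r^d$ such arcs.

Thus

$$m(\Lambda,h)\le I+C\omega+\sum_{q\in\mathcal N}m(q,h)+C\eta r^d.$$

Using (10), (11), and $|\Lambda|\ge L^d(|\mathcal N|+|\mathcal F|)$, we obtain

$$I\ge\tau L^d|\mathcal F|-C\omega-C\eta r^d. \tag{14}$$

*Step 4) An upper bound on $I$.* Start from $O$, and insert the optimal set for $m'(q)$ in $B'(q)$ for every $q\in\mathcal F$. Call the result $O'$. For large $r$, it lies below height $h-1$ in the columns of $\Lambda$. Put

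$$X=\mathcal K\cup\{u\notin O':\ u\text{ lies over a cell of }\mathcal F,\ y(u)\le h\}.$$

Then $X\subset Z(R)\cap\{y>\varphi-w\}$. Each column contains at most $2h$ vertices of $X\setminus\mathcal K$.

Apply (9). Its left side is at least $I$, and its last term is at most $V(s)/r+C\eta r^d$. An arc from $u\in U\cap X$ to $u'\in U\setminus X$ is of one of four types.

1) $u\in\mathcal K$ and $y(u')>h$. Then $|x(u)|=s$. There are at most $C\omega$ such arcs.

2) $u\in\mathcal K$ and $y(u')\le h$. The cell under $u'$ is not empty and meets $\{|x|\le s+1\}$. It is not in $\mathcal F$, since otherwise $u'\in X$. So it is exceptional. There are at most $C\eta r^d$ such arcs.

3) $u\notin\mathcal K$ and $u'\in O'$. The arc is cut by $O'$, and $u$ lies over a cell $q\in\mathcal F$. The arc must touch a modified window: otherwise it would be cut by $O$ and would therefore touch $B'(q)$. These arcs cost at most $\sum_{\mathcal F}m'(q)+C\eta r^d$.

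4) $u\notin\mathcal K$ and $u'\notin O'$. Since $u'\notin X$, it is not over a cell of $\mathcal F$. The arc therefore leads from a cell of $\mathcal F$ to an adjacent cell outside $\mathcal F$. A cell adjacent to a full cell cannot be empty, so this cell is exceptional. By (13), the number of such arcs is at most
$$Ch\big(L^{d-1}n(h)+r^{d-1}\big)\le C\eta r^d.$$

Together with (12), these bounds give

$$I\le(\tau-\gamma)L^d|\mathcal F|+C\big(\omega+V(s)/r+\eta r^d\big). \tag{15}$$

*Step 5) Decay of the protrusion.* Comparing (14) and (15) bounds $\gamma L^d|\mathcal F|$. Substituting this bound into (15), and using $\tau\le D$, gives

$$I\le\frac C\gamma\big(\omega+V(s)/r+\eta r^d\big).$$

Each column meeting $T$ contains at most $4\delta r$ of its vertices and at least one arc counted in $I$. So $V(s)\le4\delta rI/a$. When $\delta/\gamma$ is small, the term $V(s)/r$ can be absorbed, leaving

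$$V(s)\le\frac{C\delta r}\gamma\big(V(s)-V(s-1)+\eta r^d\big).$$

Let $s_j=\lceil3r/2\rceil+j\lfloor r/(4D)\rfloor$ for $0\le j\le D$. Sum the last inequality over $s_j<s\le s_{j+1}$. Since $V$ is nondecreasing,

$$V(s_j)\le\frac{C\delta}\gamma\big(V(s_{j+1})+\eta r^D\big).$$

We may assume $C\delta/\gamma\le1/2$. Starting from $V(s_D)\le C\delta r^D$ and iterating $D$ times gives

$$V(s_0)\le\big(C\gamma^{-D}\delta^{D+1}+\eta\big)r^D. \tag{16}$$

Suppose that $\mathcal P(r)$ fails. Then some $u\in U\cap Z(r)$ has $\delta r<y(u)\le4\delta r$. The cube of radius $\lfloor\delta r/(2D)\rfloor$ about $u$ lies in $\{|x|\le s_0,\ h<y\le r\}$. By stability, Lemma 1 applies to it and gives

$$V(s_0)\ge\delta^Dr^D/C.$$

Choose $\delta$ to be a sufficiently small multiple of $\gamma^D$, and then $\eta$ to be a sufficiently small multiple of $\delta^D$. The last bound then contradicts (16). □

### B. Proof of the Localization Theorem

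*Proof of Theorem 1:* Take $\theta$, $\delta$, and $w$ from Lemma 6. If $t>\delta R$, coarse correctness already gives $u\in S$. If $t<r_1$, the bound is trivial for large $C_1$.

Otherwise put $R_j=R/4^j$, and let $k\ge1$ be the first index with $\delta R_k<t$. Then $R_k\ge t/(4\delta)\ge t$. Thus $u\in Z(R_k)$ and $y(u)>\delta R_k$.

Suppose the events $G(R_1),\dots,G(R_k)$ all occur. By Lemma 6, every stable set with property $\mathcal P(R)$ successively has the properties $\mathcal P(R_1),\dots,\mathcal P(R_k)$. It therefore contains $u$. The probability that one of these events fails is at most

$$\sum_{i\ge0}C_2\exp\big(-(4^it)^d/C_2\big)\le C_1\exp(-t^d/C_1).$$

This proves the theorem. □

## V. Conclusion

We have shown that minimum cut segmentation in three or more dimensions has no contrast threshold for boundary localization, when the capacities are bounded above and away from zero and have finite-range dependence. Wherever the boundary is sufficiently smooth and the cut is coarsely correct, the error has a tail of order $\exp(-t^{D-1}/C_1)$. This holds for two or more labels, for local optima of the expansion algorithm, and for optimal normalized cuts with two large sides.

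The result has limits. Some form of coarse correctness is needed, since a cut around a single seed voxel may simply isolate that voxel. The required smoothness and coarse accuracy depend on the contrast, and the constants supplied by the proof are far too large for numerical use. The intensity example assumes bounded noise and a control parameter $\sigma$ large enough for the capacity function to be concave on the relevant range.

Finally, the experiments in [1] used two-dimensional images, and that case is not settled here. For $d=1$, the proof of Theorem 2 bounds the cost of confinement only by a small multiple of $W^{-1/2}$, while the boundary repays a multiple of $W^{-1}$. Closing this gap would require a solution of the columnar defect problem [6] for the corresponding planar media.

## References

[1] Z. Wu and R. Leahy, "An optimal graph theoretic approach to data clustering: Theory and its application to image segmentation," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 15, pp. 1101–1113, 1993.

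[2] H. Kesten, "Surfaces with minimal random weights and maximal flows: A higher dimensional version of first-passage percolation," *Illinois J. Math.*, vol. 31, pp. 99–166, 1987.

[3] R. Rossignol and M. Théret, "Lower large deviations and laws of large numbers for maximal flows through a box in first passage percolation," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 46, pp. 1093–1131, 2010.

[4] B. Dembin and C. Garban, "Superconcentration for minimal surfaces in first passage percolation and disordered Ising ferromagnets," arXiv:2301.11248.

[5] T. Hwa and T. Nattermann, "Disorder-induced depinning transition," *Phys. Rev. B*, vol. 51, pp. 455–469, 1995.

[6] D. Ahlberg, M. Damron, and V. Sidoravicius, "Inhomogeneous first-passage percolation," arXiv:1311.4058.

[7] R. Basu, V. Sidoravicius, and A. Sly, "Last passage percolation with a defect line and the solution of the slow bond problem," arXiv:1408.3464.

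[8] N. Ofir, M. Galun, S. Alpert, A. Brandt, B. Nadler, and R. Basri, "On detection of faint edges in noisy images," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 42, pp. 894–908, 2020.

[9] Y. Boykov and M.-P. Jolly, "Interactive graph cuts for optimal boundary and region segmentation of objects in N-D images," in *Proc. Int. Conf. Computer Vision*, 2001, pp. 105–112.

[10] Y. Boykov, O. Veksler, and R. Zabih, "Fast approximate energy minimization via graph cuts," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 23, pp. 1222–1239, 2001.

[11] J. Shi and J. Malik, "Normalized cuts and image segmentation," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 22, pp. 888–905, 2000.

[12] K. S. Alexander, "Approximation of subadditive functions and convergence rates in limiting-shape results," *Ann. Probab.*, vol. 25, pp. 30–55, 1997.

[13] A. Chambolle and G. Thouroude, "Homogenization of interfacial energies and construction of plane-like minimizers in periodic media through a cell problem," *Netw. Heterog. Media*, vol. 4, pp. 127–152, 2009.

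[14] G. David and S. Semmes, "Quasiminimal surfaces of codimension 1 and John domains," *Pacific J. Math.*, vol. 183, pp. 213–277, 1998.

[15] J. Cheeger, B. Kleiner, and A. Naor, "Compression bounds for Lipschitz maps from the Heisenberg group to $L_1$," *Acta Math.*, vol. 207, pp. 291–373, 2011.

[16] D. L. Donoho, "Wedgelets: Nearly minimax estimation of edges," *Ann. Statist.*, vol. 27, pp. 859–897, 1999.

[17] F. Maggi, *Sets of Finite Perimeter and Geometric Variational Problems.* Cambridge, U.K.: Cambridge Univ. Press, 2012.

[18] B. Bollobás and I. Leader, "Edge-isoperimetric inequalities in the grid," *Combinatorica*, vol. 11, pp. 299–314, 1991.

[19] S. Boucheron, G. Lugosi, and P. Massart, "Concentration inequalities using the entropy method," *Ann. Probab.*, vol. 31, pp. 1583–1614, 2003.

[20] J. van den Berg and H. Kesten, "Inequalities for the time constant in first-passage percolation," *Ann. Appl. Probab.*, vol. 3, pp. 56–80, 1993.

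[21] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
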